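# THE CONSISTENCY THRESHOLD FOR REGULARIZED SIEVES IN BIVARIATE ACE

Claude

*Autonomous unpublished manuscript*

Koyak (1990) proved that ACE-type estimates computed under the constraint $\int(\phi_j^{(k)})^2\le m_N$ are consistent if $m_N=[N^\tau]$ with $0<\tau<(2k-1)/(4k)$. We determine how fast $m_N$ can grow in the maximal correlation problem. For a positive Lipschitz density on the unit square whose maximal correlation is a simple singular value, the threshold for $\mathbf L^2$ consistency has order $N^{2k}/(\log N)^{2k-1/(2k)}$. We give explicit upper and lower constants, which coincide if the marginals are uniform or the density is symmetric. The threshold lies strictly above the limit of uniform convergence, and strictly below the limit for estimating the optimal value. Just past it, the correlation of the fitted transformations on new data tends to 0, while their sample correlation still tends to the true maximal correlation.

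## 1. Introduction

A roughness constraint can be spent in two ways on fitting noise. It can be spread over the whole sample, or concentrated on an observation that is isolated in both coordinates. We show that the passage from the first to the second decides whether ACE is consistent.

**1.1. *Regularized sieves.*** Let $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$ be independent copies of $\mathbf X=(X_1,\dots,X_M)$, $M\ge2$, with distribution $F$ on the unit cube. Let $\Phi$ be the class of coordinatewise transformations with means 0 and variances 1, and write $U(\phi)$ and $\hat U(\phi)$ for population and sample covariance matrices. An *ACE-type problem* [Koyak (1990), extending Breiman and Friedman (1985)] asks for the infimum $\zeta^*$ of $T(U(\phi))$ over $\Phi$, and for the set $\Phi^*$ of minimizers. Here $T$ is a least squares criterion, continuous on the positive-definite matrices.

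Fix $k\ge1$. Let $\mathbf W$ consist of the functions in the Sobolev space $H^k[0,1]$ whose odd derivatives of order less than $k$ vanish at 0 and 1, and put $J(g)=\int_0^1(g^{(k)})^2$. Given $m_N\to\infty$, the *regularized sieve* consists of the transformations whose coordinates lie in $\mathbf W$, have sample mean 0 and sample variance 1, and satisfy $J(\phi_j)\le m_N$. The minimum of $T(\hat U(\phi))$ over the sieve is denoted by $\hat\zeta_N^*$. Koyak also requires $\phi_j^{(k)}$ to be piecewise continuous. This does not affect our results, since interpolants of least roughness are piecewise polynomials.

In the *maximal correlation problem*, $M=2$ and $T^2=2-2|U_{12}|$. Up to signs, the estimate $\hat\phi=(\hat\phi_1,\hat\phi_2)$ maximizes the sample correlation over the sieve. We call the maximum $\hat\rho_N$. Under the assumptions of Section 1.3 there are three different thresholds.

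| Property | Critical order of $m_N$ | Result |
|---|---|---|
| Uniform convergence of covariances | $N^{2k}/(\log N)^{2k}$ | Proposition 3.1 |
| $\mathbf L^2$ consistency of all maximizers $\hat\phi$ | $N^{2k}/(\log N)^{2k-1/(2k)}$ | Theorem 3.1 |
| Consistency of $\hat\rho_N$ | $N^{2k}/(\log N)^{2k-1}$ | Theorem 2.1 |

The first line follows from standard matrix concentration, and is as far as Koyak's argument by uniform convergence can be taken. The other two are our contribution. Related work is discussed in Section 4.

**1.2. *Notation.*** Put $\ell=\log N$ and
$$u_N=m_N/N^{2k},\qquad r_N=u_N\ell^{2k-1},\qquad \gamma_N=u_N\ell^{2k-1/(2k)}.$$
Sample means, inner products and norms are written $\hat\mu$, $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$. In them, a function with subscript $j$ is evaluated at the $j$th coordinates of the data. Set
$$R(g)=\ell^{2k-1}N^{-2k}J(g),\qquad Q(g)=\|g\|_N^2+R(g),$$
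so that the constraint reads $R(\phi_j)\le r_N$. A quadratic form and its bilinear form share a symbol. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that a ratio stays bounded away from 0 and $\infty$. To *standardize* is to center and scale by sample moments.

**1.3. *Assumptions on F.*** The first assumption is in force throughout.

ASSUMPTION 1. $F$ has a continuous, strictly positive density $f$ on the closed unit cube.

Let $f_j$ be the marginal densities, and define
$$b_j=\min f_j,\qquad \kappa=4^{2k-1}(2k-1)\{(k-1)!\}^2,\qquad s_j=\kappa(2b_j)^{2k-1}.$$
For $M=2$ put $\omega=f/(f_1f_2)$. Let $\rho\ge\rho_2\ge\cdots$ be the singular values of the kernel $\omega-1$ relative to the marginal distributions. Then $\rho<1$ is the maximal correlation. The second assumption is used only where stated.

ASSUMPTION 2. $M=2$, $f$ is Lipschitz, and $\rho>\rho_2$.

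In this case $\Phi^*=\{(\pm\phi_1^*,\pm\phi_2^*)\}$, where the $\phi_j^*$ are Lipschitz, $E[\phi_2^*\mid X_1]=\rho\phi_1^*$ and $E[\phi_1^*\mid X_2]=\rho\phi_2^*$.

## 2. The optimal value

Let $M=2$, and define
$$\Omega_N(g_1,g_2)=N^{-2}\sum_{i,i'}\omega(X_1^{(i)},X_2^{(i')})\,g_1(X_1^{(i)})\,g_2(X_2^{(i')}).$$
The next proposition confines spurious correlation to a small set of observations and bounds its size. The lemma shows that the constant in (2.2) is attained. Both are proved in the Appendix.

PROPOSITION 2.1. *For each $\varepsilon>0$ there is $c>0$ such that, a.s. for all large $N$, some set $B$ of at most $N^{1-c}$ observations has the following properties. Write $\Delta(g)=\langle|g_1|1_B,|g_2|\rangle_N$. For all $g_1,g_2\in\mathbf W$ and $\tau>0$,*
$$|\langle g_1,g_2\rangle_N-\Omega_N(g_1,g_2)|\le\Delta(g)+\varepsilon\{Q(g_1)Q(g_2)\}^{1/2},\tag{2.1}$$
$$\Delta(g)\le\{R(g_1)R(g_2)/(s_1s_2)\}^{1/2}+\varepsilon\{Q(g_1)Q(g_2)\}^{1/2},\tag{2.2}$$
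$$\|g_j1_B\|_N^2\le\tau R(g_j)+C_{\varepsilon,\tau}\,\ell^{-1}\textstyle\int g_j^2.\tag{2.3}$$

LEMMA 2.1. *Almost surely, for all large $N$ there are $\xi_1,\xi_2\in\mathbf W$ that equal $N^{1/2}$ at one common observation, vanish at all other observations, and satisfy $R(\xi_j)\to s_j$, $\int\xi_j^2\asymp\ell$ and $\int|\xi_j|\to0$.*

We use (2.1) in the following form. Take $\rho'=\rho$ or, under Assumption 2, any $\rho'\in[\rho_2,\rho]$. Put
$$\Gamma(g)=\hat\mu(g_1)\hat\mu(g_2)+(\rho-\rho')\langle g_1,\phi_1^*\rangle_N\langle g_2,\phi_2^*\rangle_N.$$
The continuous kernel $\omega-1-(\rho-\rho')\phi_1^*\otimes\phi_2^*$ has operator norm $\rho'$. Uniform approximation by step kernels and the strong law show that its empirical version $\Omega_N-\Gamma$ has norm at most $\rho'+o(1)$. As the kernel is bounded, setting $g_1,g_2$ to zero on $B$ changes this form by $o(1)\|g_1\|_N\|g_2\|_N$. Moreover, by the Cauchy–Schwarz inequality,
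$$\|g_11_{B^c}\|_N\|g_21_{B^c}\|_N+\Delta(g)\le\|g_1\|_N\|g_2\|_N.$$
Hence, a.s. for large $N$,
$$\langle g_1,g_2\rangle_N\le\Gamma(g)+\rho'\|g_1\|_N\|g_2\|_N+(1-\rho')\Delta(g)+2\varepsilon\{Q(g_1)Q(g_2)\}^{1/2}.\tag{2.4}$$

THEOREM 2.1. *Under Assumption 1, the following hold a.s.*

(i) *If $r_N\to0$, then $\hat\zeta_N^*\to\zeta^*$ in every ACE-type problem, for any $M$.*

(ii) *If $M=2$ and $r_N\to r\in[0,\infty]$, then every limit point of $(\hat\rho_N-\rho)/(1-\rho)$ lies between*
$$\min\{1,\ r/\max(s_1,s_2)\}\quad\text{and}\quad\min\{1,\ r/(s_1s_2)^{1/2}\}.$$

*In particular, $\hat\rho_N\to\rho$ if and only if $r_N\to0$.*

PROOF. We begin with (ii). The upper bound follows from (2.4) with $\rho'=\rho$, from (2.2), and from $\Delta(\hat\phi)\le1$. For the lower bound, choose $\psi\in\Phi$ whose coordinates are cosine polynomials with correlation close to $\rho$. Take $0\le t<\min\{1,r/\max s_j\}$, or $t=0$ if $r=0$. The standardization of $(1-t)^{1/2}\psi_j+t^{1/2}\xi_j$ eventually lies in the sieve, and its sample correlation tends to $(1-t)E\psi_1\psi_2+t$.

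For (i), fixed cosine polynomials give $\limsup\hat\zeta_N^*\le\zeta^*$. Since $f\ge c\prod f_j$, the closure of $U(\Phi)$ is a compact set of positive-definite matrices. It therefore suffices to show that the distance from $\hat U(\phi)$ to $U(\Phi)$ tends to 0 uniformly over the sieve. By (2.1) and (2.2), applied to each pair of coordinates, $\hat U_{ij}(\phi)=\Omega_N(\phi_i,\phi_j)+o(1)$ for $i\ne j$.

Fix a grid so fine that every pairwise kernel $\omega$ is within $\varepsilon$ of its averages over the grid rectangles, taken under the product of the marginals. Let $\bar\phi_j$ be the step function of sample means of $\phi_j$ over the grid intervals. Uniformly in $\phi$,
$$E\bar\phi_j=o(1),\qquad E\bar\phi_j^2\le1+o(1),\qquad \Omega_N(\phi_i,\phi_j)=E\bar\phi_i\bar\phi_j+O(\varepsilon)+o(1).$$
Center $\bar\phi_j$ and shrink it by a factor $1-o(1)$. Then raise its variance to 1 by adding a function with $F$-mean zero on every grid interval. The averaged kernels annihilate these additions, so the covariances change by $O(\varepsilon)+o(1)$. The result belongs to $\Phi$. □

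The same inequality locates the transition for penalized, or kernel, canonical correlation.

COROLLARY 2.1a. *Let $M=2$, $b_1=b_2$ and $\lambda_NN^{2k}\ell^{1-2k}\to\theta\in(0,\infty)$. Then a.s.*
$$\sup\frac{\langle g_1,g_2\rangle_N}{\prod_j\{\|g_j\|_N^2+\lambda_NJ(g_j)\}^{1/2}}\ \longrightarrow\ \bar\rho=\max\Big(\rho,\frac1{1+\theta s_1}\Big),$$
*where the supremum is over nonzero $g_j\in\mathbf W$ with $\hat\mu(g_j)=0$.*

PROOF. Centered cosine polynomials and the centered $\xi_j$ give the lower bound. Take $\rho'=\rho$ in (2.4), so that $\Gamma(g)=0$. Because $\Delta(g)\le\|g_1\|_N\|g_2\|_N$, the inequality persists with coefficients $\bar\rho$ and $1-\bar\rho$. Now use (2.2), $(1-\bar\rho)/s_1\le\bar\rho\theta$, and the Cauchy–Schwarz inequality. □

## 3. The optimal transformations

**3.1. *Uniform convergence.*** Koyak derives consistency from a property he calls uniform $\mathbf L^2$ consistency. It implies that $\hat U(\phi)-U(\phi)\to0$ uniformly over the sieve.

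PROPOSITION 3.1. *Under Assumption 1, $\hat U(\phi)-U(\phi)\to0$ a.s., uniformly over the sieve, if and only if $u_N\ell^{2k}\to0$.*

**3.2. *The threshold.*** Under Assumption 2, let $v_1(x)=\operatorname{Var}(\phi_2^*\mid X_1=x)$, and define $v_2$ symmetrically. These functions are continuous and positive. Put
$$A_j=\frac{\rho^{1/(2k)-1}}{2k\sin(\pi/(2k))}\int_0^1f_j^{1/(2k)}v_j,\qquad \gamma_j^*=\frac{A_j}{2k}\Big(\frac{s_j}{1-\rho}\Big)^{1+1/(2k)}.\tag{3.1}$$
Let $d$ denote distance in $\mathbf L^2(F)$. Population moments of $\hat\phi$ are computed with the data held fixed.

THEOREM 3.1. *Under Assumptions 1 and 2, the following hold a.s.*

(i) *If $\limsup\gamma_N<(\gamma_1^*\gamma_2^*)^{1/2}$, then $d(\hat\phi,\Phi^*)\to0$ for every choice of maximizers.*

(ii) *If $\liminf\gamma_N>\max(\gamma_1^*,\gamma_2^*)$ and $r_N=O(1)$, then for every choice of maximizers and $j=1,2$,*
$$\operatorname{Var}_F\hat\phi_j\asymp\gamma_N(\log N)^{1/(2k)}\to\infty,\qquad \operatorname{Corr}_F(\hat\phi_1,\hat\phi_2)\to0.$$

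(iii) *If the condition $r_N=O(1)$ is dropped from* (ii)*, there is still a choice of maximizers whose variances tend to $\infty$ and whose correlation tends to 0.*

Proposition 3.1 and Theorem 3.1 are proved in the Appendix.

COROLLARY 3.1a. *Under the same assumptions, suppose that $f$ is symmetric or has uniform marginals. Then $\gamma_1^*=\gamma_2^*$, and the threshold for consistency is sharp at $\gamma_1^*N^{2k}/(\log N)^{2k-1/(2k)}$.*

PROOF. The symmetric case is immediate. With uniform marginals, $b_j=1$ and $\int v_j=1-\rho^2$. □

For an example, take $k=1$ and $f(x,y)=1+\frac23\cos\pi x\cos\pi y$. Then $\rho=1/3$, $s_j=8$ and $\gamma_j^*=16$. With $m_N=\gamma N^2/(\log N)^{3/2}$, the population correlation of the fitted pair tends to $1/3$ if $\gamma<16$, and to 0 if $\gamma>16$. The sample correlation tends to $1/3$ in both cases. With $m_N=rN^2/\log N$, it tends to $\min(1,\frac13+\frac r{12})$.

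The exponent can be explained informally. Fitting noise at bandwidth $L/N$ gains correlation of order $1/L$ and costs roughness of order $N^{2k}/L^{2k+1}$. The gain per unit of roughness is thus $(L/N)^{2k}$. For the functions $\xi_j$ it is of order $\ell^{2k-1}/N^{2k}$. The two agree when $L\asymp\ell^{1-1/(2k)}$, that is, when $\gamma_N\asymp1$.

## 4. Discussion

Burman (1991) obtained optimal rates for spline estimates of optimal transformations. Fukumizu, Bach and Gretton (2007) proved consistency of kernel canonical correlation when $\lambda_N\to0$ and $N^{1/3}\lambda_N\to\infty$. Fan and Lian (2016) gave minimax rates for it, and Tan, Buja and Ma (2015) proved consistency of kernel additive principal components. These works give sufficient conditions on the amount of smoothing, in settings more general than ours in several respects. Matrix concentration controls least squares down to resolution $(\log N)/N$ [Tropp (2012); Cohen, Davenport and Leviatan (2013)], and Proposition 3.1 is a routine application of it. We know of no earlier consistency result for regularized ACE beyond that resolution, nor of a matching lower bound.

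Several devices in the proofs are borrowed. The separation of light and heavy pairs is due to Kahn and Szemerédi [Friedman, Kahn and Szemerédi (1989)]. The leverage calculation in Lemma A.2 is a version of the equivalent kernel of Silverman (1984). The exponential weights follow Agmon (1982). A doubly isolated observation plays the part of an isolated edge in a sparse random graph; compare Hoffman, Kahle and Paquette (2021).

We have not determined the sharp constant when $\gamma_1^*\ne\gamma_2^*$, the behavior at the critical constant, or the threshold for the transformations when $M>2$.

## APPENDIX

Besides the inequalities of Chernoff, Hoeffding and McDiarmid, we use three published results.

First, if $h\in H^k(I)$ and $h,\dots,h^{(k-1)}$ vanish at both ends of the interval $I$, then
$$\sup_Ih^2\le\kappa^{-1}|I|^{2k-1}\int_I(h^{(k)})^2.\tag{A.1}$$
Equality holds for a piecewise polynomial that peaks at the midpoint [Watanabe et al. (2008); the constant appears in Das and Vatsala (1975)].

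Second, if $y\in\mathbf R^N$ has independent, centered, uniformly bounded coordinates and $\|S\|\le1$, then $\operatorname{Prob}(|y'Sy-Ey'Sy|>N^{2/3})\le2\exp(-cN^{1/3})$. This is a case of the Hanson–Wright inequality [Rudelson and Vershynin (2013)].

Third, for i.i.d. vectors $Z\in\mathbf R^p$ with $|Z|^2\le K$ and $\|EZZ'\|\le M$, and for $0<t\le1$, we have $\operatorname{Prob}(\|\hat\mu(ZZ')-EZZ'\|>t)\le2p\exp(-c_MNt^2/K)$ [Tropp (2012)].

**Preliminaries.** Let $t_1,\dots,t_k\in I$ be at mutual distances at least $|I|/q$. Subtracting the Lagrange interpolant of $g$ at these points and applying Rolle's theorem gives
$$|I|^p\sup_I|g^{(p)}|\le|I|^{k-1/2}\Big(\int_I(g^{(k)})^2\Big)^{1/2}+C_q\max_i|g(t_i)|,\qquad 0\le p<k.\tag{A.2}$$

The following statements hold a.s. for large $N$, on each axis. By Chernoff's inequality, every interval $I$ of length at least $C_0\ell/N$ contains between $cN|I|$ and $CN|I|$ observations. Partition the axis into intervals of length between $2kC_0\ell/N$ and twice that. In each, apply (A.2) at the observations minimizing $|g|$ in $k$ separated subintervals. Summation gives
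$$(\ell/N)^{2p}\int(g^{(p)})^2\le C\{\|g\|_N^2+\ell R(g)\},\qquad 0\le p\le k.\tag{A.3}$$

Next divide each axis into $n=\lceil N\ell^{-1/3}\rceil$ equal *bins*. A bin is *good* if its count is within a factor $1\pm\ell^{-1/12}$ of its mean, and *bad* otherwise. A bin is bad with probability at most $2\exp(-c\ell^{1/6})$, and no bin holds more than $C\ell$ observations. By McDiarmid's inequality, the number of bad bins and the number of observations in them are both at most $N\exp(-\ell^{1/7})$.

Since $\sum_I(\operatorname{osc}_Ig)^2\le n^{-1}\int(g')^2$, where the sum is over bins, (A.3) yields
$$\frac1n\sum_I(\operatorname{osc}_Ig)^2\le C\ell^{-1/3}Q(g),\qquad \frac1n\sum_{I\ \rm good}\sup_Ig^2\le C\|g\|_N^2+C\ell^{-1/3}Q(g).\tag{A.4}$$

Let $N_-\le N<N_+$ be consecutive terms of the sequence $\lceil\exp(a^{1/2})\rceil$, $a=1,2,\dots$. Then $N_+/N_-\to1$. Events that depend on $N$ only through $N_\pm$ and have probability $O(N^{-c})$ occur only finitely often, by the Borel–Cantelli lemma.

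LEMMA A.1. *Let $M=2$, and divide each axis into $\nu$ equal intervals. Let $\alpha\le1/4$, and let $D\ge\max(6,e\|f\|_\infty\alpha^{1/2}N/\nu)$ be an integer. With probability $1-O(\nu^{-2})$, every set of observations meeting at most $\alpha\nu$ of the $2\nu$ intervals can be split into sets $E_1,E_2$ so that each interval on axis $j$ holds at most $D$ members of $E_j$.*

PROOF. Given $s\le\alpha\nu$ intervals, the probability that $Ds$ observations have both coordinates in them is at most
$$\{e\|f\|_\infty Ns/(D\nu^2)\}^{Ds}\le(s/\nu)^{3s}.$$
There are at most $(2e\nu/s)^s$ choices of intervals, and $\sum_{1\le s\le\nu/4}\{2e(s/\nu)^2\}^s=O(\nu^{-2})$. Outside these events, apply Hall's marriage theorem with $D$ copies of each interval. □

**PROOF OF PROPOSITION 2.1.** By homogeneity, assume $Q(g_1)=Q(g_2)=1$. Fix a small $\eta>0$ and an integer $q\ge4k$ with $(1-2k/q)(1+\eta)>1$. In Steps 1–3, lengths are measured in units of $\ell/N$, and $C$ does not depend on $\eta$ or $q$.

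*Step 1. The set $B$.* Divide each axis into $\lceil N_-/(\eta^3\log N_-)\rceil$ equal *cells*, of length $\delta\sim\eta^3$. Divide each cell into $q$ equal parts. A cell is *full* if at least $2k$ of its parts each contain at least $(\log N_-)^{1/2}$ of the first $N_-$ observations. Otherwise it is *sparse*.

A *block* is a single full cell or a maximal run of sparse cells. A *void* is a block of length at least $\eta^2$. Let $B$ be the set of observations with both coordinates in voids. We also divide each axis into $\lceil N_-/\log N_-\rceil$ equal *windows*.

Give a cell on axis $j$ the weight $b_j\delta$. For a prescribed collection of boundedly many cells, of total weight $G$,
$$\operatorname{Prob}(\text{all are sparse})\le N^{-(1-2k/q)G+o(1)}.\tag{A.5}$$
Indeed, one of boundedly many unions of strips, each with $F$-measure at least $(1-2k/q)G\ell/N-O(\ell^2/N^2)$, must then contain only $O(\ell^{1/2})$ observations. The binomial formula gives (A.5). The bound remains valid conditionally on the values of boundedly many observations.

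Form a bipartite graph whose vertices are the voids. Its edges are those of the first $N_+$ observations that have both coordinates in voids. With probability $1-O(N^{-c})$, and hence a.s. for large $N$:

(a) The end cells are full, no block is longer than $C$, and at most $N^{1-c}$ cells are sparse.

(b) The graph has no double edges, and each component has weight at most $1+\eta$.

(c) No window contains more than $C/\eta$ of the first $N_+$ observations whose other coordinate lies in a block longer than $\eta$.

Statement (a) follows from (A.5), a union bound and Markov's inequality. It gives $|B|\le N^{1-c}$ with a smaller $c$. For the other two, note that a run of bounded length can be chosen in $O(N)$ ways, and that a given observation joins two given runs with probability $O(\ell^2/N^2)$.

The expected number of double edges is therefore at most $N^{-c+o(1)}$. A component heavier than $1+\eta$ contains a tree heavier than $1+\eta$ with a bounded number $p$ of vertices, because each void has weight at least $\eta^2\min b_j$. The expected number of such trees is at most
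$$N^pN^{p-1}N^{-2(p-1)}N^{-(1-2k/q)(1+\eta)+o(1)}=O(N^{-c}).$$

For (c), put $c_0=\min b_j/2$. The expected number of windows joined by $t$ observations to $p\le t$ distinct blocks longer than $\eta$ is at most
$$N^{1+p-t-c_0\eta p+o(1)}\le N^{1-c_0\eta t+o(1)}.$$
Take $t=\lceil2/(c_0\eta)\rceil$.

*Step 2. Proof of (2.2) and (2.3).* On either axis put $h(t)=N^{-1/2}g_j(t\ell/N)$, and let $t_i$ be the rescaled observations. Define
$$w(I)=\int_I(h^{(k)})^2+\ell^{-1/4}\sum_{t_i\in I}h(t_i)^2.$$
The total mass of $w$ on axis $j$ is $w_j=R(g_j)+\ell^{-1/4}\|g_j\|_N^2\le1$.

A full cell $I$ has $k$ nonadjacent parts that each contain a point with $h^2\le2\ell^{-1/4}w(I)$. By (A.2), for large $N$,
$$\sup_I|h^{(p)}|\le2\delta^{k-p-1/2}w(I)^{1/2},\qquad p<k.$$

Let $V$ be a block of sparse cells, and $V^+$ its union with the two adjacent full cells. Let $\tilde h$ be the polynomial of degree at most $2k-1$ that matches $h,\dots,h^{(k-1)}$ at both ends of $V$. The last display gives $\sup_V|\tilde h|\le C|V|^{k-1}\delta^{1/2}w(V^+)^{1/2}$. Integration by parts shows that $\tilde h^{(k)}$ is orthogonal to $(h-\tilde h)^{(k)}$ on $V$. Applying (A.1) to $h-\tilde h$, we get
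$$H_V:=\sup_V|h|\le|V|^{k-1/2}\big\{\kappa^{-1/2}w(V)^{1/2}+C(\delta/|V|)^{1/2}w(V^+)^{1/2}\big\}.\tag{A.6}$$
This also holds for full cells, with $V^+=V$. Each cell lies in at most three of the sets $V^+$. Thus Minkowski's inequality gives, for the voids on axis $j$,
$$\sum_V|V|^{1-2k}H_V^2\le(\kappa^{-1/2}+C\eta^{1/2})^2w_j.\tag{A.7}$$

Consider a component of the graph, with vertex set $\mathcal C_j$ on axis $j$, of total length $G_j$. As there are no double edges, its contribution to $\Delta(g)$ is at most
$$\prod_{j=1}^2\sum_{V\in\mathcal C_j}H_V\le(G_1G_2)^{k-1/2}\prod_{j=1}^2\Big(\sum_{V\in\mathcal C_j}|V|^{1-2k}H_V^2\Big)^{1/2}.$$
By (b), $G_1G_2\le(1+\eta)^2/(4b_1b_2)$. Sum over components, using the Cauchy–Schwarz inequality and (A.7). Since $\kappa(4b_1b_2)^{k-1/2}=(s_1s_2)^{1/2}$, we obtain
$$\Delta(g)\le(1+C\eta^{1/2})\{w_1w_2/(s_1s_2)\}^{1/2}.$$
This proves (2.2) when $\eta$ is small.

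Each void has length between $\eta^2$ and $C$, and by (b) holds boundedly many members of $B$. Sum over voids the interpolation inequality $H_V^2\le\tau'\int_V(h^{(k)})^2+C_{\eta,\tau'}\int_Vh^2$, which holds for every $\tau'>0$. Since $\int h^2=\ell^{-1}\int g_j^2$, this proves (2.3).

*Step 3. Small sets outside $B$.* We claim that, for every set $E$ of at most $N\ell^{-4}$ observations disjoint from $B$,
$$\langle|g_1|1_E,|g_2|\rangle_N\le C\eta^{1/2}.\tag{A.8}$$
By (A.6), $\sum_{|V|\le x}H_V^2\le Cx$ for $x\le1$, where the sum is over blocks. A block of length at most $\eta$ meets at most two windows.

First take the members of $E$ whose two blocks both have length at most $\eta$. Lemma A.1 applies to the windows with $\alpha=3\ell^{-3}$ and $D=6$. It splits these members into $E_1,E_2$ with $\|g_j1_{E_j}\|_N^2\le12\sum_{|V|\le\eta}H_V^2\le C\eta$.

Every other member has one coordinate in a block longer than $\eta$. As it is not in $B$, its remaining coordinate $j$ lies in a block shorter than $\eta^2$. Assign it to $E_j'$. By (c), $\|g_j1_{E_j'}\|_N^2\le(C/\eta)\eta^2=C\eta$. The Cauchy–Schwarz inequality on each of the four sets gives (A.8).

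*Step 4. Proof of (2.1).* Fix a large $K$, and let $\bar g_j$ be $g_j$ clipped at $\pm K^2$. Let $H$ be the set of observations where both $|g_j|$ exceed $K$. Outside $H$, either $g_1g_2=\bar g_1\bar g_2$ or $|g_1g_2|\le(g_1^2+g_2^2)/K$. Therefore
$$|\langle g_1,g_2\rangle_N-\langle\bar g_1,\bar g_2\rangle_N|\le2/K+\langle|g_1|1_H,|g_2|\rangle_N.$$
Clipping changes $\Omega_N$ by $O(K^{-2})$, because $\hat\mu|g_j-\bar g_j|\le K^{-2}$.

The members of $H\cap B$ contribute at most $\Delta(g)$. Those outside $B$ with a coordinate in a bad bin contribute at most $C\eta^{1/2}$, by (A.8). The rest meet at most $Cn/K^2$ bins, all good, by (A.4). Lemma A.1 splits them with $D=O(\ell^{1/3}/K)$, and (A.4) then gives $\|g_j1_{E_j}\|_N^2\le C/K$. They contribute at most $CK^{-1/2}$.

Finally, (A.4) and the bound on bad bins show that $\bar g_j$ is within $o(1)$, in $\|\cdot\|_N$, of a step function on the bins bounded by $K^2$. For such step functions, both $\langle\cdot,\cdot\rangle_N$ and $\Omega_N$ are uniformly within $o(1)$ of the population inner product, a.s. To see this, note that by bilinearity only $4^n=e^{o(N)}$ sign patterns need be considered. For each, the bias is $O(1/N)$, and McDiarmid's inequality bounds the probability of any fixed deviation by $2e^{-cN}$. Taking $K$ large and $\eta$ small completes the proof. □

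**PROOF OF LEMMA 2.1.** Fix $\eta\in(0,1)$. Choose nondegenerate closed intervals $I_j\subset(0,1)$ with $f_j\le(1+\eta)b_j$ on a neighborhood of $I_j$. For $x\in I_1\times I_2$, let $C_x$ be the union of the two coordinate strips centered at $x$, of widths $(1-\eta)\log N_-/(2b_jN_-)$. Then $F(C_x)\le(1-\eta^2)\log N_-/N_-$.

Let $Z$ count the observations $x$ among the first $N_-$ that lie in $I_1\times I_2$ and for which $C_x$ contains no other of the first $N_+$ observations. Then $EZ\ge N^{\eta^2-o(1)}$.

If the parallel strips of $x$ and $x'$ are disjoint, then $F(C_x\cap C_{x'})=O(\ell^2/N^2)$, so the emptiness probabilities factorize up to $1+O(\ell^2/N)$. For given $x$, the remaining $x'$ have probability $O(\ell/N)$. Hence
$$\operatorname{Var}Z\le C\ell\,EZ+C(\ell^2/N)(EZ)^2,$$
and $\operatorname{Prob}(Z=0)=O(N^{-c})$. So $Z>0$ a.s. for large $N$.

At such an observation, center the extremal function of (A.1) on each of the two strips, with height $N^{1/2}$. Its value of $R$ tends to $(1-\eta)^{1-2k}s_j$. Let $\eta\downarrow0$ sufficiently slowly. The integral estimates follow by scaling. □

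**PROOF OF PROPOSITION 3.1.** Suppose $u_N\ell^{2k}\to0$. Divide each axis into $\nu$ equal intervals, where $m_N^{1/(2k)}=o(\nu)$ and $\nu=o(N/\ell)$. On the sieve, (A.3) gives $\int\phi_j^2\le C$. Hölder's inequality for the cosine coefficients then gives $\int(\phi_j')^2\le Cm_N^{1/k}=o(\nu^2)$. Thus $\phi_j$ is within $o(1)$ of a step function, in both the sample and the population norm. For step functions, apply Tropp's inequality to the vector of $M\nu$ normalized indicators, with $K=O(\nu)$.

Conversely, suppose $r_N\ge c/\ell$ along a subsequence. Take $\psi\in\Phi$ with cosine polynomial coordinates, add $\tau\ell^{-1/2}\xi_1$ to $\psi_1$, and standardize. For small fixed $\tau>0$ the result eventually lies in the sieve. Its first coordinate has population variance at least $1+c'\tau^2$, with $c'>0$. □

For Theorem 3.1 we need to describe the fit to noise. Adopt Assumption 2, and define the residuals
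$$y_1=\phi_2^*(X_2)-\rho\phi_1^*(X_1),\qquad y_2=\phi_1^*(X_1)-\rho\phi_2^*(X_2).$$
Call integers $L_1\asymp L_2$ *admissible* if $c\ell^{1-1/(2k)}\le L_j\le C\ell$, and write $L=L_1$. Put $\lambda_j=(L_j/N)^{2k}$, $\theta_j=L_j^{2k}\ell^{1-2k}$ and
$$\mathcal E_j(g_j)=\rho\|g_j\|_N^2+\lambda_jJ(g_j),\qquad \mathcal E(g)=\mathcal E_1(g_1)+\mathcal E_2(g_2).$$
Then $\lambda_jJ=\theta_jR$ and $Q\le C\mathcal E_j$. Let $z_j\in\mathbf W$ maximize $2\langle y_j,g_j\rangle_N-\mathcal E_j(g_j)$. Thus $\mathcal E_j(z_j,g_j)=\langle y_j,g_j\rangle_N$ for all $g_j\in\mathbf W$, and the maximum is $\mathcal E_j(z_j)$.

LEMMA A.2. *Almost surely, uniformly over admissible $L_1,L_2$ with given constants:*

(i) $\mathcal E_j(z_j)\sim A_j/L_j$ *and* $\lambda_jJ(z_j)\sim A_j/(2kL_j)$.

(ii) $\max_i|z_j(X_j^{(i)})|=O(\ell^{1/2})$, *and both $\hat\mu(z_j)$ and $\langle z_j,\phi_j^*\rangle_N$ are $O(N^{-1/3})$.*

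(iii) $|\langle z_1,g_2\rangle_N|\le o(L^{-1/2})Q(g_2)^{1/2}$ *uniformly in $g_2\in\mathbf W$, and likewise with the indices exchanged.*

PROOF. Condition on the $j$th coordinates. The values of $y_j$ are independent, bounded and centered, with variances $v_j(X_j^{(i)})$. The values of $z_j$ form the vector $\rho^{-1}Sy_j$, where $S$ is a nonrandom symmetric matrix with $0\le S\le I$. There are $O(\ell)$ values of $L_j$, so union bounds over them are harmless.

Hoeffding's inequality gives (ii). Applied on a grid of mesh $1/N$, and combined with the Lipschitz condition, it also gives $\sup_x|\langle z_1,\omega(\cdot,x)\rangle_N|=O(N^{-1/3})$. Thus $\Omega_N(z_1,g_2)$ and $\Delta(z_1,g_2)$ are both $O(N^{-c})\|g_2\|_N$. Since $\varepsilon$ is arbitrary in (2.1), statement (iii) will follow from (i).

By the Hanson–Wright inequality,
$$\mathcal E_j(z_j)=(\rho N)^{-1}\sum_iS_{ii}v_j(X_j^{(i)})+O(N^{-1/3}).$$
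Discard the indices for which $X_j^{(i)}$ is within $\ell^2/N$ of a bad bin or an endpoint. They number $o(N/L)$, and $S_{ii}\le1$. For the others, rescale the axis about $X_j^{(i)}$ by the factor $N/L_j$. Let $\mu_i$ give mass $1/L_j$ to each rescaled observation. The identity $S_{ii}/\rho=\sup_gg(X_j^{(i)})^2/\{N\mathcal E_j(g)\}$ becomes
$$\frac{\rho}{L_jS_{ii}}=\min\Big\{\rho\int h^2\,d\mu_i+\int(h^{(k)})^2:\ h(0)=1\Big\}.\tag{A.9}$$

Along any sequence of retained indices with $X_j^{(i)}\to x$, the measures $\mu_i$ converge vaguely to $f_j(x)\,dt$. This is because the nearby bins are good and their rescaled lengths tend to 0. It follows that (A.9) converges to the corresponding minimum on the line. For the upper bound, use compactly supported test functions. For the lower bound, (A.2) shows that the minimizers are bounded in $H^k$ on every compact interval. A subsequence then converges locally uniformly and weakly in $H^k_{\rm loc}$, and lower semicontinuity applies.

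By Fourier transformation, the reciprocal of the limiting minimum is
$$\frac1{2\pi}\int_{-\infty}^\infty\frac{dt}{\rho f_j(x)+t^{2k}}=\frac{\{\rho f_j(x)\}^{1/(2k)-1}}{2k\sin(\pi/(2k))}.$$
Averaging over $i$ proves the first part of (i).

Now use $z_j$ as a trial function in the problem with $L_j$ replaced by $\lfloor tL_j\rfloor$. This gives
$$A_j/t\ge A_j-(t^{2k}-1)L_j\lambda_jJ(z_j)-o(1).$$
Letting $t\to1$ from both sides proves the second part. □

**PROOF OF THEOREM 3.1.** We work on one event of probability 1 on which Proposition 2.1 (for all rational $\varepsilon$), Lemmas 2.1 and A.2, and the preliminaries hold. The argument is then deterministic, so we may pass to subsequences. Write $u=u_N$.

*Step 1. Convergence on the sample.* Reflect $\phi_j^*$ evenly at the endpoints, convolve with a smooth even kernel of width $N^{-1/2}$, and standardize. The result $a_j\in\mathbf W$ satisfies
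$$\sup|a_j-\phi_j^*|=O(N^{-1/3}),\qquad J(a_j)=O(N^k),\qquad \langle a_1,a_2\rangle_N=\rho+O(N^{-1/3}).$$

In Steps 1–4 we suppose that $r_N\to0$, as is the case in (i). Then $\hat\rho_N\to\rho$. By (2.2), and (2.4) with $\rho'=\rho_2$, we have $\langle\hat\phi_1,\phi_1^*\rangle_N\langle\hat\phi_2,\phi_2^*\rangle_N\to1$. After a common change of sign, $g_j=\hat\phi_j-a_j$ therefore satisfies $\|g_j\|_N\to0$.

If $u<\ell^{-2k-1}$, then (A.3) gives $\int g_j^2\to0$, as (i) requires. From now on assume $u\ge\ell^{-2k-1}$.

*Step 2. Two bounds on $\hat\rho_N$.* Define
$$\Psi_j(u)=\min_{x>0}(A_j/x+x^{2k}u).$$
The minimum is attained at $L_j(u)=\{A_j/(2ku)\}^{1/(2k+1)}$. We have $\Psi_j(u)=(1+\frac1{2k})A_j/L_j(u)$ and $\Psi_j'(u)=L_j(u)^{2k}$. If $\gamma_N=O(1)$, the integers nearest to $L_j(u)$ are admissible. For them, (3.1) gives
$$\theta_js_j\sim(1-\rho)(\gamma_j^*/\gamma_N)^{2k/(2k+1)}.\tag{A.10}$$

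For admissible $L_j$ and $0\le t=O(1/L)$, let $\psi_j$ be the standardization of $a_j+z_j+t^{1/2}\xi_j$. By Lemma A.2, the unstandardized pair has sample covariance $\rho+\sum_j\mathcal E_j(z_j)+t+o(1/L)$ and sample variances $1+\|z_j\|_N^2+t+o(1/L)$. Also $\lambda_jJ(z_j,\xi_j)=\langle y_j-\rho z_j,\xi_j\rangle_N=O(N^{-1/3})$. Hence
$$2(\langle\psi_1,\psi_2\rangle_N-\rho)=\Big(1+\frac1{2k}\Big)\sum_j\frac{A_j}{L_j}+2(1-\rho)t+o(1/L),$$
$$N^{-2k}J(\psi_j)\sim\frac{A_j}{2kL_j^{2k+1}}+ts_j\ell^{1-2k}.$$

Suppose $\gamma_N=O(1)$, so that $r_N=O(1/L_j(u))$. Take $t=\tau r_N$ with $0\le\tau\le1/(2\max s_j)$. Choose $L_j\sim(1+\eta)L_j((1-\tau s_j)u)$ with $\eta>0$, which puts $\psi$ in the sieve. Letting $\eta\downarrow0$ gives the lower bound
$$2(\hat\rho_N-\rho)\ge(1-o(1))\sum_j\Psi_j((1-\tau s_j)u)+2(1-\rho)\tau r_N.\tag{A.11}$$

For an upper bound, take any admissible $L_j$, with no condition on $\gamma_N$, and put $e_j=g_j-z_j$. Expanding $2\langle\hat\phi_1,\hat\phi_2\rangle_N-\rho\sum_j\|\hat\phi_j\|_N^2$ about $(a_1,a_2)$ gives
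$$2(\hat\rho_N-\rho)=\sum_j\{\mathcal E_j(z_j)-\mathcal E_j(e_j)+\lambda_jJ(g_j)\}+2\langle g_1,g_2\rangle_N+O(N^{-1/3}).$$
Here $J(g_j)\le(1+o(1))m_N$. By Lemma A.2(iii), $\langle g_1,g_2\rangle_N=\langle e_1,e_2\rangle_N+o(1/L+\mathcal E(e))$.

The normalization of $\hat\phi_j$ and $a_j$, with Lemma A.2(ii), gives $\hat\mu(e_j)=O(N^{-1/3})$ and $\langle e_j,\phi_j^*\rangle_N=-\frac12\|g_j\|_N^2+O(N^{-1/3})$. Now $\|g_j\|_N^2$ is both $o(1)$ and $O(1/L+\mathcal E(e))$, so $\Gamma(e)=o(1/L+\mathcal E(e))$ for any $\rho'$. Thus
$$\begin{aligned}2(\hat\rho_N-\rho)\le{}&(1+o(1))\sum_j(A_j/L_j+L_j^{2k}u)\\&-(1-o(1))\mathcal E(e)+2\langle e_1,e_2\rangle_N-2\Gamma(e).\end{aligned}\tag{A.12}$$

*Step 3. The Euler equations below the threshold.* Assume the hypothesis of (i), and take $L_j$ nearest to $L_j(u)$. By (A.10), $\liminf(\theta_1\theta_2s_1s_2)^{1/2}>1-\rho$. In (2.2) and (2.4), choose $\rho'<\rho$ close to $\rho$, and then $\varepsilon$ small. We obtain $\beta>0$ such that, for large $N$,
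$$2\langle h_1,h_2\rangle_N\le2\Gamma(h)+(1-\beta)\mathcal E(h)\qquad\text{for all }h_1,h_2\in\mathbf W.\tag{A.13}$$
Combining this with (A.12), and with (A.11) for $\tau=0$, gives $\mathcal E(e)=o(1/L)$.

The function $\hat\phi_1$ maximizes $\langle\hat\phi_2,\cdot\rangle_N$ among functions with its own sample mean, sample norm and roughness. By Lagrange's rule there are $\alpha_0,\dots,\alpha_3$, with $\max|\alpha_i|=1$, such that
$$\alpha_0\langle\hat\phi_2,h_1\rangle_N=\alpha_1\langle\hat\phi_1,h_1\rangle_N+\alpha_2\lambda_1J(\hat\phi_1,h_1)+\alpha_3\hat\mu(h_1),\qquad h_1\in\mathbf W.$$
Taking $h_1=1$ gives $\alpha_3=0$, and taking $h_1=a_1$ gives $\alpha_1=\rho\alpha_0+o(1)$. Taking $h_1=z_1$, and using Lemma A.2 and $\mathcal E(e)=o(1/L)$, gives
$$\alpha_0\mathcal E_1(z_1)=\alpha_1\|z_1\|_N^2+\alpha_2\lambda_1J(z_1)+o(1/L).$$
Since $\lambda_1J(z_1)\asymp1/L$, it follows that $\alpha_2=\alpha_0+o(1)$, and so $|\alpha_0|\to1$. Consequently
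$$\langle\hat\phi_2,h_1\rangle_N=(\rho+o(1))\langle\hat\phi_1,h_1\rangle_N+(1+o(1))\lambda_1J(\hat\phi_1,h_1),\tag{A.14}$$
where the $o(1)$ terms do not depend on $h_1$. The same holds with the indices exchanged.

*Step 4. Proof of (i).* By (A.4), the integral of $g_j^2$ over the good bins tends to 0. The bad bins have total length $o(1)$, and $a_j$ is bounded. It remains to show that the integral of $\hat\phi_j^2$ over the bad bins tends to 0.

Divide each axis into $\lceil N/\ell^2\rceil$ equal *segments*. Join two segments if they are neighbors on one axis, or contain the two coordinates of an observation. This graph has degrees at most $C\ell^2$. Let $D$ be the graph distance to the segments that meet a bad bin, truncated at $\ell^{1/8}$.

On each axis, $D$ is a step function with jumps at most 1. Smooth it to a function $D_j$ that is constant near the endpoints and satisfies $|D_j-D|\le1$ and $|D_j^{(p)}|\le C(N/\ell^2)^p$ for $1\le p\le k$. Put $\chi_j=\exp(-\eta D_j)$, with a small fixed $\eta>0$. At most $CN\exp(-\ell^{1/7})(C\ell^2)^{\ell^{1/8}}$ segments have $D<\ell^{1/8}$, and each holds at most $C\ell^2$ observations. Hence $\|\chi_j\|_N^2=O(\ell^{-2})$.

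Let $h_j=\chi_j\hat\phi_j\in\mathbf W$. Use $\chi_jh_j$ as the test function in the $j$th equation (A.14), and add the two equations. By Leibniz's rule, (A.3) and $L_j\le C\ell$,
$$\lambda_j|J(\chi_j^{-1}h_j,\chi_jh_j)-J(h_j)|\le C\lambda_j\sum_{\substack{0\le p,p'\le k\\p+p'<2k}}\Big(\frac N{\ell^2}\Big)^{2k-p-p'}\int|h_j^{(p)}h_j^{(p')}|\le\frac C\ell\mathcal E_j(h_j).$$
Also $|D_1-D_2|\le3$ at every observation. Therefore
$$(1-o(1))\mathcal E(h)\le\Big\langle\Big(\frac{\chi_1}{\chi_2}+\frac{\chi_2}{\chi_1}\Big)h_1,h_2\Big\rangle_N\le2\langle h_1,h_2\rangle_N+C\eta\,\mathcal E(h).$$
Choose $\eta$ with $C\eta<\beta/2$. Since $\hat\mu|h_j|\le\|\chi_j\|_N$, inequality (A.13) gives
$$\mathcal E(h)\le C|\Gamma(h)|\le C\|\chi_1\|_N\|\chi_2\|_N=O(\ell^{-2}).$$
By (A.3), $\int h_j^2\le C\ell\,\mathcal E(h)\to0$. On the bad bins $\chi_j\ge e^{-\eta}$, so (i) follows.

*Step 5. Proof of (ii).* Here $\ell r_N=\gamma_N\ell^{1/(2k)}\to\infty$, and (A.3) gives $\int\hat\phi_j^2\le C\ell r_N$. For the reverse inequality, it suffices to treat subsequences on which $r_N\to r<\infty$ and $\gamma_N\to\gamma\le\infty$. We first show that, for a suitable fixed $\varepsilon$,
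$$\Delta(\hat\phi)\ge cr_N.\tag{A.15}$$
If $r>0$, this follows from the lower bound in Theorem 2.1(ii) and from (2.4) with $\rho'=\rho$.

Let $r=0$. We claim that there are integers $L_j\asymp\ell^{1-1/(2k)}$ for which
$$2(\hat\rho_N-\rho)\ge\sum_j(A_j/L_j+L_j^{2k}u)+cr_N,\tag{A.16}$$
the sum being $O(r_N)$.

If $\gamma<\infty$, take $L_j$ nearest to $L_j(u)$. By (A.11) and Taylor's formula, the left side of (A.16) exceeds the sum by at least
$$r_N\big[\tau\{2(1-\rho)-\theta_1s_1-\theta_2s_2\}-O(\tau^2)-o(1)\big].$$
The expression in braces has a positive limit by (A.10), so a small $\tau$ gives the claim.

If $\gamma=\infty$, standardize $a_j+t^{1/2}\xi_j$ with $t=r_N/(2\max s_j)$. This shows that $2(\hat\rho_N-\rho)\ge(1-\rho)t$ for large $N$. Choose $L_j$ so that $\theta_j\to\theta$, a small positive constant. The sum in (A.16) is then $(2\theta+o(1))r_N$, and the claim follows again.

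Now (2.4), with $\rho'=\rho_2$ and small $\varepsilon$, gives $2\langle e_1,e_2\rangle_N-2\Gamma(e)\le2\Delta(e)+(1-\beta)\mathcal E(e)$ for some $\beta>0$. Comparing (A.12) with (A.16), we find $\Delta(e)\ge cr_N$. By Lemma A.2(ii), $\|(a_j+z_j)1_B\|_N=O(N^{-c})$. This proves (A.15).

By (2.3) and the upper bound on $\int\hat\phi_j^2$, we have $\|\hat\phi_j1_B\|_N^2\le Cr_N$ for both $j$. Then (A.15) forces $\|\hat\phi_j1_B\|_N^2\ge cr_N$ for both $j$. A second use of (2.3), with $\tau$ small, gives $\int\hat\phi_j^2\ge c\ell r_N$.

Finally, $\int|\hat\phi_j|=O(1)$. On the good bins this follows from (A.4). On the bad bins it follows from the Cauchy–Schwarz inequality, since their total length is $o(1/\ell)$ and $\int\hat\phi_j^2=O(\ell)$. As $f$ is bounded above and below, the population means and covariance of the $\hat\phi_j$ are $O(1)$, while their variances have order $\ell r_N$. This proves (ii).

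*Step 6. Proof of (iii).* Apply (ii) to those $N$ with $r_N\le2\max s_j$. For the remaining large $N$, the standardized pair $(\xi_1,\xi_2)$ lies in the sieve and has sample correlation 1, so it is a maximizer. By Lemma 2.1, its variances diverge and its population correlation tends to 0. □
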